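# Mesh independence and stagnation of the minimum residual HSS iteration method for convection-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the shifts $\alpha$ for which the minimum residual HSS (MRHSS) iteration method converges independently of the mesh size $h$ for central difference discretizations of $-\Delta u+w\cdot\nabla u=f$ on the unit cube. The wind $w$ is smooth, the operator is positive definite, and the matrix is multiplied by $h^2$. Under a nondegeneracy condition, needed only when $\alpha/h^2$ approaches zero, convergence is mesh independent for all initial guesses if and only if $\alpha/h^2$ stays bounded and stays strictly above a critical number $a_*$ of the differential operator. The reason is that the skew-Hermitian half-step becomes idle on rough residuals as $h\to0$. If the wind leaves the domain somewhere and $\alpha=ah^2$ with $0<a<a_*$, there is a fixed ball of initial residuals from which the iterates converge to a wrong vector on all sufficiently fine meshes. We determine $a_*$ asymptotically for strong divergence-free winds, and find the exact critical Péclet number, $13.06$ to two decimals, for a constant axis-parallel wind on the square. One of the two winds with which the method was first tested has $a_*<0$, and the other has $a_*>1$.

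**Keywords** Hermitian and skew-Hermitian splitting · Minimum residual · Mesh independence · Stagnation · Convection-diffusion equation

**Mathematics Subject Classification** 65F10 · 65F08 · 65N22

## 1 Introduction

Discretizations of convection-diffusion equations lead to linear systems

$$Ax=b,\qquad A=H+S,$$

whose Hermitian part $H$ is positive definite and whose skew-Hermitian part $S$ is nonzero. The HSS iteration method of Bai, Golub and Ng [3] corrects the iterate alternately by $(\alpha I+H)^{-1}r$ and $(\alpha I+S)^{-1}r$, where $r$ is the current residual. It converges for every $\alpha>0$, and its standard bound gives $O(h^{-1})$ steps for the best shift.

Yang, Cao and Wu [15] multiplied each correction by the step size that minimizes the Euclidean norm of the next residual. Their experiments with this MRHSS iteration method show two unexpected features: the best shift is very close to zero, and with that shift the number of steps does not grow under mesh refinement. For one test problem, three steps suffice on a mesh where HSS needs 407. They accordingly recommend very small shifts. Their convergence theorem, which is formulated through the fields of values of $A(\alpha I+H)^{-1}$ and $A(\alpha I+S)^{-1}$, does not address either feature.

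Later work has modified the method. Yang [14] changed the norm used for the second step size. Ameri and Beik [1] obtained unconditional convergence by using the shift $(\lambda_{\min}(H)+\lambda_{\max}(H))/2$ in the second half-step. Beik, Benzi and Najafi-Kalyani [4] observed that the first shift can then be dropped, and introduced two-dimensional searches. Greif and He [8] dropped the first shift in the stationary method. To our knowledge, the mesh independence reported in [15] has not been proved, nor have its limits been found.

Mesh-independent bounds are classical for Krylov methods with elliptic preconditioners; see Elman and Schultz [5], Manteuffel and Parter [11], and the survey [2]. Manteuffel and Otto [10] optimized such preconditioners for convection-diffusion operators. In a norm adapted to the preconditioner, field-of-values bounds hold without a smallness condition on the wind [12,13]. MRHSS, however, works in the Euclidean norm, keeps no previous directions, and uses a second preconditioner $\alpha I+S$ that is not elliptic.

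In this work we ask when MRHSS is mesh independent, and what its skew-Hermitian half-step contributes. The answers involve one number $a_*$, defined in (5). Under the assumptions (A) and (B) of Sect. 2, we prove the following.

- The skew-Hermitian half-step has no effect, in the limit $h\to0$, on residuals whose limit does not have a square integrable gradient (Theorem 1).
- The method is mesh independent if and only if $a_*<\liminf\alpha/h^2$ and $\limsup\alpha/h^2<\infty$. The criterion also covers the variants with two shifts in [1,4] (Theorem 2).
- If there is outflow and $\alpha=ah^2$ with $0<a<a_*$, the method fails on a ball of initial residuals that does not depend on $h$ (Theorem 3). HSS converges for the same data.

Our operator limits follow the approach of [2,11]. The stagnation of restarted minimum residual methods is a known phenomenon [6], and so are the oscillations that central differences produce at an outflow boundary [9]. The proof of Theorem 3 shows that these oscillations keep the second half-step from undoing a stagnation of the first.

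The paper is organized as follows. In Sect. 2 we describe the problem and the method. In Sect. 3 we prove the three results above and estimate $a_*$. In Sect. 4 we treat a constant wind and the two winds of [15]. Conclusions are given in Sect. 5.

## 2 The MRHSS iteration method and the critical shift

Let $\Omega=(0,1)^d$ and $w\in C^\infty(\overline\Omega;\mathbb R^d)$. All functions are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, and $W^1,W_0^1,W^2$ for the Sobolev spaces based on $L^2$. On $D=W^2\cap W_0^1$ define

$$\mathcal A=-\Delta+w\cdot\nabla=\mathcal H+\mathcal S,\qquad \mathcal H=-\Delta-\tfrac12\operatorname{div}w,\qquad \mathcal S=w\cdot\nabla+\tfrac12\operatorname{div}w .$$

Then $\mathcal H$ is self-adjoint and $(\mathcal Su,u)=0$. We assume throughout:

**(A)** $\mathcal H$ is positive definite.

Let $h=1/l$, where $l\to\infty$ through any infinite set of integers. Standard central differences with zero boundary values give $A_h=L_h+B_h$, where $L_h$ approximates $-\Delta$ and $B_h$ approximates $w\cdot\nabla$. The symmetric and skew-symmetric parts of $A_h$ are $H_h=L_h+C_h$ and $S_h$, with $C_h=(B_h+B_h^T)/2$ and

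$$(S_hu)(x)=\sum_{j=1}^d\frac{(w_j(x)+w_j(x+he_j))\,u(x+he_j)-(w_j(x)+w_j(x-he_j))\,u(x-he_j)}{4h}. \tag{1}$$

We allow different shifts in the two half-steps.

**Method 1** *Given shifts $a_h\ge0$, $s_h>0$ and an initial guess $x^{(0)}$, compute for $k=0,1,2,\ldots$*

$$x^{(k+\frac12)}=x^{(k)}+\beta_k(a_hI+H_h)^{-1}r^{(k)},\qquad x^{(k+1)}=x^{(k+\frac12)}+\gamma_k(s_hI+S_h)^{-1}r^{(k+\frac12)},$$

*where $r^{(\cdot)}=b-A_hx^{(\cdot)}$, and $\beta_k$ and $\gamma_k$ minimize the Euclidean norms of $r^{(k+\frac12)}$ and $r^{(k+1)}$, respectively.*

The MRHSS method for $A=h^2A_h$ with shift $\alpha$ is the case $a_h=s_h=\alpha/h^2$. The parameter values reported in [15] correspond to this scaling. The variants in [1] and [4, Eq. (8)] have $s_h$ of order $h^{-2}$, and the latter has $a_h=0$. Some of our results also require:

**(B)** $\liminf s_h>0$, or $\mathcal S$ is injective on $D$.

Since $(\mathcal Su,x_ju)=-\frac12\int_\Omega w_ju^2$, the second alternative holds if one component of $w$ has no zero in the open cube.

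We identify a grid function with its interpolant in the space $V_h$ spanned by the functions $\prod_j\sin(i_j\pi x_j)$, $1\le i_j<l$. By discrete orthogonality, the $L^2$ norm on $V_h$ is $h^{d/2}$ times the Euclidean norm. Let $\Pi_h$ be the orthogonal projector onto $V_h$. If $g$ is continuous on $\overline\Omega$, the interpolant of its interior grid values converges to $g$ in $L^2$. This follows by approximating $g$ in $L^2$ by sine polynomials and using Riemann sums.

For an invertible operator $T$, put

$$\Phi(T;r)=r-\frac{(r,Tr)}{\|Tr\|^2}Tr,\qquad \rho(T)=\sup_{r\ne0}\frac{\|\Phi(T;r)\|}{\|r\|}, \tag{2}$$

with $\Phi(T;0)=0$. The number $\rho(T)$ depends continuously on $T$ in the operator norm. The residuals of Method 1 satisfy

$$r^{(k+\frac12)}=\Phi(M_{1,h};r^{(k)}),\qquad r^{(k+1)}=\Phi(M_{2,h};r^{(k+\frac12)}),$$

where

$$M_{1,h}=A_h(a_hI+H_h)^{-1},\qquad M_{2,h}=A_h(s_hI+S_h)^{-1}. \tag{3}$$

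Let $\rho_{k,h}=\sup_{r^{(0)}\ne0}\|r^{(k)}\|/\|r^{(0)}\|$. We call the method *mesh independent* if $\limsup_{h\to0}\rho_{k,h}<1$ for some $k$. Equivalently, every relative tolerance is reached, on all fine meshes and from all initial guesses, in a number of steps that is bounded independently of $h$.

The continuous counterpart of $M_{1,h}$ is

$$\mathcal M_a=\mathcal A(a+\mathcal H)^{-1}=I+(\mathcal S-a)(a+\mathcal H)^{-1},\qquad a\ge0. \tag{4}$$

The operator $\mathcal M_a-I$ is compact on $L^2$ and has its range in $W^1$. We define the *critical shift* by

$$a_*=\sup_{0\ne u\in D}\frac{-(\mathcal Au,\mathcal Hu)}{(\mathcal Hu,u)}. \tag{5}$$

It may be negative. It is finite, because $-(\mathcal Au,\mathcal Hu)\le\|\mathcal Su\|^2/4\le C(\mathcal Hu,u)$. Here and below, $c$ and $C$ denote positive constants independent of $h$.

Finally, let $\mathbf n$ be the outer normal and let $m$ be the maximum of $\max\{w\cdot\mathbf n,0\}$ over the faces of $\Omega$. Thus $m>0$ means that there is outflow. We shall use the boundary layer functions

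$$u_\kappa=\chi\,(1-e^{-\kappa t})\in D,$$

where $t$ is the distance to a face $\Gamma$, and $\chi$ is smooth and vanishes near the other faces. Direct integration gives, as $\kappa\to\infty$,

$$\begin{aligned}(\mathcal Hu_\kappa,u_\kappa)&=\frac\kappa2\int_\Gamma\chi^2+O(1),&\qquad \|\Delta u_\kappa\|^2&=\frac{\kappa^3}2\int_\Gamma\chi^2+O(\kappa^2),\\ (\mathcal Su_\kappa,\mathcal Hu_\kappa)&=-\frac{\kappa^2}2\int_\Gamma(w\cdot\mathbf n)\chi^2+O(\kappa),&\|\mathcal Su_\kappa\|^2&=O(\kappa).\end{aligned} \tag{6}$$

## 3 The properties of the MRHSS iteration method under mesh refinement

We first find the limits of the two half-steps. We then characterize mesh independence, analyze the iteration below the critical shift, and estimate $a_*$.

**Lemma 1** *For all small $h$ and all $u\in V_h$,*

$$(H_hu,u)\ge c\|u\|^2,\qquad\|S_hu\|^2\le C(H_hu,u). \tag{7}$$

*In the operator norm on $L^2$, we have $A_h^{-1}\Pi_h\to\mathcal A^{-1}$ and $S_hA_h^{-1}\Pi_h\to\mathcal S\mathcal A^{-1}$. If $a_h\to a\in[0,\infty)$, then $M_{1,h}$, extended by the identity on $V_h^\perp$, converges in norm to $\mathcal M_a$.*

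*Proof* Let $G=(-\Delta)^{-1}$ and $G_h=L_h^{-1}\Pi_h$. Both are diagonal in the sine basis. Each eigenvalue of $L_h$ converges to the corresponding eigenvalue $\lambda$ of $-\Delta$ and lies in $[4\lambda/\pi^2,\lambda]$. Hence $G_h\to G$ in norm as operators from $L^2$ to $W_0^1$, and $G$ is compact between these spaces.

The matrix $C_h$ has at most $2d$ entries per row, each of size $O(1)$, so $\|C_h\|\le C$. Moreover, $\|B_hu\|^2\le C(L_hu,u)\le C\|\nabla u\|^2$. Thus $S_h\Pi_h$ and $C_h\Pi_h$ are uniformly bounded from $W_0^1$ to $L^2$. By consistency on sine polynomials, they converge strongly to $\mathcal S$ and $-\frac12\operatorname{div}w$. Since $G$ is compact, their products with $G_h$ converge in norm. For any real $a_h\to a\ge0$, it follows that

$$E_h:=I+B_hG_h\to\mathcal AG,\qquad F_h:=I+(a_hI+C_h)G_h\to(a+\mathcal H)G$$

in norm. The limits are compact perturbations of the identity and are injective by (A). They are therefore invertible, and the inverses converge as well. The asserted limits follow from $A_h^{-1}\Pi_h=G_hE_h^{-1}$ and $M_{1,h}=E_hF_h^{-1}$.

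If the first inequality in (7) failed, the numbers $-\lambda_{\min}(H_h)\le\|C_h\|$ would have a subsequence converging to some $a\ge0$. Taking them as $a_h$ would make $F_h$ singular, which is impossible for small $h$. The second inequality follows from the first, since $\|S_hu\|^2\le C(L_hu,u)$ and $L_h=H_h-C_h$. □

The next lemma describes the limit of the Hermitian half-step.

**Lemma 2** *Let $a\ge0$, $\mathcal P_a=(\mathcal M_a+\mathcal M_a^*)/2$ and $Q_a(u)=(\mathcal Au,\mathcal Hu)+a(\mathcal Hu,u)$.*

(i) *If $a>a_*$, then $Q_a>0$ on $D\setminus\{0\}$ and $\rho(\mathcal M_a)<1$.*

(ii) *If $a<a_*$, then $\mathcal P_a$ has a negative eigenvalue.*

(iii) *If $a\le a_*$, then $(f,\mathcal M_af)=0$ for some $f\neq0$. Hence $Q_a$ has a nontrivial zero and $\rho(\mathcal M_a)=1$.*

*Proof* For $f=(a+\mathcal H)u$ we have $(f,\mathcal P_af)=Q_a(u)$. The operator $\mathcal P_a-I$ is compact and self-adjoint, so all spectral points of $\mathcal P_a$ below $1$ are isolated eigenvalues.

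If $a>a_*$, the form is positive by (5). Hence $\mathcal P_a\ge cI$, which gives (i). If $a<a_*$, the form takes a negative value, which gives (ii). It also takes positive values, and so it has a nontrivial zero. If $a=a_*$, then $\mathcal P_a\ge0$. A bound $\mathcal P_a\ge cI$ would imply $Q_a(u)\ge c'(\mathcal Hu,u)$ with $c'>0$, contrary to (5). Hence $0$ is an eigenvalue. □

The skew-Hermitian half-step behaves differently, because it is the inverse of $M_{2,h}$ that has a limit.

**Lemma 3** *Let $T_h$ be invertible on $V_h$. Suppose that $t_hT_h^{-1}\Pi_h\to\mathcal T$ in norm for some $t_h>0$, where $\mathcal T$ is injective and has its range in $W^1$. If $r_h\in V_h$ and $r_h\to f\notin W^1$ in $L^2$, then $\Phi(T_h;r_h)\to f$.*

*Proof* Put $g_h=T_hr_h/\|T_hr_h\|$. Then $t_hT_h^{-1}g_h=\tau_hr_h$ for scalars $\tau_h$, which are bounded since $f\ne0$. Along any subsequence with $g_h\rightharpoonup g$ and $\tau_h\to\tau$, we obtain $\mathcal Tg=\tau f$. Since $f\notin W^1$, this forces $\tau=0$, and then $g=0$. Therefore $g_h\rightharpoonup0$, and $\Phi(T_h;r_h)=r_h-(r_h,g_h)g_h\to f$. □

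**Theorem 1** *Assume* (A) *and* (B).

(i) *If $r_h\in V_h$ and $r_h\to f\notin W^1$, then $\Phi(M_{2,h};r_h)\to f$.*

(ii) *Let $a_h\to a<\infty$ and $r^{(0)}\to f^{(0)}\notin W^1$. Define $f^{(j+1)}=\Phi(\mathcal M_a;f^{(j)})=f^{(j)}-\hat\beta_j\mathcal M_af^{(j)}$. If $\hat\beta_j\ne1$ for $0\le j<k$, then $r^{(k)}\to f^{(k)}$.*

(iii) *If $a_h\to\infty$ and $r^{(0)}\to f\notin W^1$, then $r^{(k)}\to f$ for every fixed $k$.*

*Proof* For (i), it suffices to consider subsequences with $s_h\to s\in[0,\infty]$. We have $M_{2,h}^{-1}=(s_hI+S_h)A_h^{-1}$. If $s<\infty$, Lemma 1 allows us to apply Lemma 3 with $t_h=1$ and $\mathcal T=(s+\mathcal S)\mathcal A^{-1}$. This operator is injective for $s>0$ because $((s+\mathcal S)u,u)=s\|u\|^2$, and for $s=0$ by (B). If $s=\infty$, we take $t_h=1/s_h$ and $\mathcal T=\mathcal A^{-1}$.

For (ii), Lemma 1 shows that $r^{(j)}\to f^{(j)}$ implies $r^{(j+\frac12)}\to f^{(j+1)}$. By (4), $f^{(j+1)}-(1-\hat\beta_j)f^{(j)}\in W^1$. Thus $f^{(j)}\notin W^1$ implies $f^{(j+1)}\notin W^1$, and (i) gives $r^{(j+1)}\to f^{(j+1)}$. The assertion follows by induction.

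For (iii), the matrices $H_hA_h^{-1}=I-S_hA_h^{-1}$ are uniformly bounded, so $a_h^{-1}M_{1,h}^{-1}\Pi_h\to\mathcal A^{-1}$. Lemma 3 now applies to both half-steps. □

In the situation of (ii), MRHSS reduces in the limit to the one-step minimum residual iteration preconditioned by $a+\mathcal H$. This leads to the answer to our first question.

**Theorem 2** *Assume* (A) *and* (B).

(i) *If $\liminf a_h>a_*$, then $\rho_{1,h}\le1-c/(1+a_h)$ for all small $h$.*

(ii) *Method 1 is mesh independent if and only if*

$$a_*<\liminf_{h\to0}a_h\qquad\text{and}\qquad\limsup_{h\to0}a_h<\infty. \tag{8}$$

(iii) *If $a_h\to a<\infty$ and $w\cdot\mathbf n$ does not vanish identically, then $\rho_{1,h}\to\rho(\mathcal M_a)$.*

*Proof* The second half-step does not increase the residual, so $\rho_{1,h}\le\rho(M_{1,h})$. If $a_h\to a<\infty$ along a subsequence, Lemma 1 gives

$$\limsup\rho_{1,h}\le\rho(\mathcal M_a) \tag{9}$$

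along that subsequence. By Lemma 2(i), this proves (i) for the meshes on which $a_h$ lies below any fixed bound.

For large $a_h$, let $r=(a_hI+H_h)u$, $X=\|H_hu\|$ and $Y^2=(H_hu,u)$. By (7), once $a_h$ exceeds a constant,

$$(r,M_{1,h}r)=X^2+a_hY^2+(S_hu,H_hu)\ge\tfrac12(X^2+a_hY^2).$$

Also $\|M_{1,h}r\|^2=\|A_hu\|^2\le CX^2$ and

$$\|r\|^2=X^2+2a_hY^2+a_h^2\|u\|^2\le C(1+a_h)(X^2+a_hY^2).$$

Hence $(r,M_{1,h}r)^2\ge c(1+a_h)^{-1}\|r\|^2\|M_{1,h}r\|^2$. This completes the proof of (i), and shows that (8) is sufficient.

Suppose that (8) fails. Along a subsequence, either $a_h\to\infty$ or $a_h\to a\in[0,a_*]$. In the first case, Theorem 1(iii) gives $\rho_{k,h}\to1$ for every $k$.

In the second case, Lemma 2(iii) provides $f\ne0$ with $(f,\mathcal M_af)=0$. This is a fixed point of $\Phi(\mathcal M_a;\cdot)$ with step size zero. Fix $k$, and let $f^{(0)}\notin W^1$ approach $f$. By continuity, $\hat\beta_0,\ldots,\hat\beta_{k-1}$ approach zero and $\|f^{(k)}\|/\|f^{(0)}\|$ approaches one. Theorem 1(ii), with $r^{(0)}=\Pi_hf^{(0)}$, gives $\rho_{k,h}\to1$ along the subsequence. This proves (ii).

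For (iii), write $f=(a+\mathcal H)u$. The step size at $f$ equals one exactly when

$$\|\mathcal M_af\|^2-(f,\mathcal M_af)=(\mathcal Su,\mathcal Hu)+\|\mathcal Su\|^2-a(\mathcal Hu,u)$$

vanishes. By (6), this quadratic form is not identically zero, so it is nonzero on an open dense set. Hence the functions $f\notin W^1$ with step size different from one are dense in $L^2$. For each of them, Theorem 1(ii) gives $\liminf\rho_{1,h}\ge\|\Phi(\mathcal M_a;f)\|/\|f\|$. Taking the supremum and using (9) finishes the proof. □

**Remark 1** The second shift does not appear in (8). In particular, the variant [4, Eq. (8)], which converges on every mesh on which $H_h$ is positive definite, is mesh independent if and only if $a_*<0$.

Theorem 2 concerns a fixed number of steps. It leaves open whether, on a fixed fine mesh, many small skew-Hermitian corrections eventually restore convergence. To exclude this we need a stable stagnation point of the first half-step, and a lower bound for $M_{2,h}$ at that point.

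For $s>0$, let $\mathcal R_s$ be the linear space of all $f\in L^2$ for which some $v\in L^2$ satisfies

$$(f,\varphi)=(v,(s-\mathcal S)\varphi)\qquad\text{for all }\varphi\in C^\infty(\overline\Omega). \tag{10}$$

No boundary condition is imposed on $\varphi$. Thus (10) says that $(s+\mathcal S)v=f$ has a weak solution that vanishes on both the inflow and the outflow boundary.

**Lemma 4** *Let $s_h\to s\in(0,\infty)$ and $N_h=h^2M_{2,h}$.*

(i) *$\|N_h\|\le C$, and $N_h^T\Pi_hf\to0$ for every $f\in L^2$.*

(ii) *If $f\notin\mathcal R_s$, then $\liminf\|N_h\Pi_hf\|>0$.*

(iii) *If $m>0$, then $\mathcal R_s\ne L^2$.*

*Proof* (i) We have $N_h^T=(s_hI-S_h)^{-1}h^2A_h^T$. The first factor has norm at most $1/s_h$. The second is uniformly bounded and tends to zero on every sine polynomial.

(ii) Suppose that $N_hr_h\to0$ along a subsequence, where $r_h=\Pi_hf$. The vectors $v_h=(s_hI+S_h)^{-1}r_h$ are bounded, so we may assume that $v_h\rightharpoonup v$. Since $\|B_h\|=O(h^{-1})$,

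$$h^2L_hv_h=N_hr_h-h^2B_hv_h\to0.$$

Also $h^2L_hr_h\to0$, as in (i). We show that (10) holds.

By a partition of unity, we may assume that for each $j$ the support of $\varphi$ avoids one of the faces $x_j=0$ and $x_j=1$. Let $J_j=\pm(-1)^{x_j/h}$, with the sign chosen so that $J_j=1$ on the other face. For $\sigma\subset\{1,\ldots,d\}$, put $J_\sigma=\prod_{j\in\sigma}J_j$.

For smooth $g$, the grid function $h^2L_h(J_\sigma g)-4|\sigma|J_\sigma g$ is $O(1)$ at nodes adjacent to the boundary and $O(h)$ elsewhere. Its norm is therefore $O(h^{1/2})$. By the symmetry of $L_h$,

$$(v_h,J_\sigma g)\to0,\qquad(r_h,J_\sigma g)\to0\qquad(\sigma\ne\emptyset). \tag{11}$$

Now consider

$$\varphi_h=\varphi\prod_{j=1}^d(1-J_j)=\sum_\sigma(-1)^{|\sigma|}J_\sigma\varphi .$$

It vanishes at every boundary node. Hence we may evaluate $S_h\varphi_h$ by applying (1) to each term of the sum, boundary values included. Taylor expansion gives, uniformly at all interior nodes,

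$$S_h\varphi_h=\sum_\sigma(-1)^{|\sigma|}J_\sigma\,\mathcal S_\sigma\varphi+O(h).$$

Here $\mathcal S_\sigma$ is obtained from $\mathcal S$ by replacing $w_j$ by $-w_j$ for $j\in\sigma$. Pass to the limit in

$$(r_h,\varphi_h)=(v_h,(s_hI-S_h)\varphi_h).$$

By (11), only the terms with $\sigma=\emptyset$ remain, and they give (10). Thus $f\in\mathcal R_s$.

(iii) Let (10) hold. Extend $f$ and $v$ by zero, and extend $w$ smoothly with compact support. Then $(s+\mathcal S)v=f$ in the sense of distributions on $\mathbb R^d$. By Friedrichs' lemma [7], if $v$ and $\mathcal Sv$ belong to $L^2(\mathbb R^d)$, the mollifications $v_\varepsilon$ satisfy $\mathcal Sv_\varepsilon\to\mathcal Sv$ in $L^2(\mathbb R^d)$. Since $(\mathcal Sv_\varepsilon,v_\varepsilon)=0$, we obtain $(f,v)=s\|v\|^2$.

As $m>0$, a smooth $\varphi$ concentrated in a thin layer at an outflow point satisfies

$$((s-\mathcal S)\varphi,\varphi)=s\|\varphi\|^2-\frac12\int_{\partial\Omega}(w\cdot\mathbf n)\varphi^2<0.$$

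If $f=(s-\mathcal S)\varphi$ belonged to $\mathcal R_s$, then (10) would give $(f,\varphi)=(v,f)=s\|v\|^2\ge0$. This is a contradiction. □

**Lemma 5** *Let $0\le a<a_*$, $\mathcal M=\mathcal M_a$, and let $\mathcal R$ be a proper linear subspace of $L^2$. There is $f_*\notin\mathcal R$ such that*

$$(f_*,\mathcal Mf_*)=0,\qquad|(\mathcal M^*f_*,\mathcal Mf_*)|<\|\mathcal Mf_*\|^2. \tag{12}$$

*Proof* By Lemma 2(ii), $\mathcal P_ae=-\mu e$ for a unit vector $e$ and some $\mu>0$. Then $\mathcal Me=-\mu e+y$ and $\mathcal M^*e=-\mu e-y$ with $y\perp e$. We have $y\ne0$. Otherwise $u=(a+\mathcal H)^{-1}e$ would satisfy $\mathcal Au=-\mu(a+\mathcal H)u$, and $(\mathcal Au,u)<0$ would contradict (A).

The complement of $\mathcal R$ is dense, so there are unit vectors $z_i\notin\mathcal R$ with $z_i\rightharpoonup0$. By compactness, $(\mathcal M-I)z_i\to0$ and $(\mathcal M^*-I)z_i\to0$. The quadratic polynomial $t\mapsto(e+tz_i,\mathcal M(e+tz_i))$ therefore tends to $t^2-\mu$. For large $i$ it has real roots $t_i^\pm\to\pm\sqrt\mu$. For $f_i^\pm=e+t_i^\pm z_i$ we find

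$$\frac{(\mathcal M^*f_i^\pm,\mathcal Mf_i^\pm)}{\|\mathcal Mf_i^\pm\|^2}\to\frac{\mu^2+\mu-\|y\|^2}{\mu^2+\mu+\|y\|^2}\in(-1,1).$$

Thus both $f_i^+$ and $f_i^-$ satisfy (12) for large $i$. Their difference is a nonzero multiple of $z_i$, so at least one of them lies outside $\mathcal R$. □

**Theorem 3** *Assume* (A) *and $m>0$. Let $a_h\to a\in[0,a_*)$ and $s_h\to s\in(0,\infty)$. There are $f_*\in L^2\setminus\{0\}$ and $\theta\in(0,1)$ with the following property. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $h_0>0$ such that, whenever $h<h_0$ and $\|r^{(0)}-f_*\|<\delta$, the residuals of Method 1 converge to a vector $r^{(\infty)}$ and*

$$\|r^{(k)}-r^{(\infty)}\|\le\varepsilon\,\theta^k\|r^{(0)}\|,\qquad k=0,1,2,\ldots.$$

*In particular, $\|r^{(\infty)}\|\ge(1-\varepsilon)\|r^{(0)}\|>0$, and the iterates converge to a vector that does not solve the linear system.*

*Proof* By Lemma 4(iii), we can take $f_*$ from Lemma 5 with $\mathcal R=\mathcal R_s$. Write $M=M_{1,h}$, $N=N_h$, $P=(M+M^T)/2$, and

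$$p(r)=(r,Mr),\qquad q(r)=(r,Nr),\qquad E(r)=|p(r)|+|q(r)|.$$

Note that $\Phi(M_{2,h};\cdot)=\Phi(N;\cdot)$.

By Lemma 1, Lemma 4 and (12), there are constants $c_0,K>0$ and $\theta_1<1$ such that the following holds. For every $\tau>0$ there is $R>0$ such that, for all small $h$ and all $r,\tilde r$ in $\mathcal B=\{r\in V_h:\|r-f_*\|\le R\}$,

$$\begin{gathered}\|Mr\|,\ \|Nr\|\ge c_0,\qquad\|N\|,\ \|r\|\le K,\\ |(M^T\tilde r,Mr)|\le\theta_1\|Mr\|^2,\qquad\|N^Tr\|,\ \|N^TPr\|\le\tau.\end{gathered} \tag{13}$$

The last bound uses $P\Pi_hf_*\to\mathcal P_af_*$ together with Lemma 4(i).

Consider one full step,

$$r'=r-\beta Mr,\quad\beta=\frac{p(r)}{\|Mr\|^2},\qquad r''=r'-\gamma Nr',\quad\gamma=\frac{q(r')}{\|Nr'\|^2}.$$

If $r\in\mathcal B$, then $\|r'-r\|\le E(r)/c_0$. If also $r'\in\mathcal B$, then $|q(r')-q(r)|\le2K^2\|r'-r\|$. With $K_1=1+2K^2/c_0$, this gives

$$|q(r')|\le K_1E(r),\qquad\|r''-r'\|\le K_1E(r)/c_0. \tag{14}$$

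Since $r'\perp Mr$ and $r''\perp Nr'$, and since $P$ is symmetric, we have the exact identities

$$\begin{gathered}p(r')=-\beta(M^Tr',Mr),\qquad q(r'')=-\gamma(N^Tr'',Nr'),\\ p(r'')-p(r')=-\gamma\,(N^TP(r'+r''),r').\end{gathered}$$

If $r''\in\mathcal B$ as well, (13) and (14) therefore yield

$$E(r'')\le\theta_1|p(r)|+\Big(\frac\tau{c_0}+\frac{2K\tau}{c_0^2}\Big)K_1E(r).$$

Fix $\theta\in(\theta_1,1)$, and then fix $\tau$ so small that $E(r'')\le\theta E(r)$. This also fixes $R$.

We have $p(\Pi_hf_*)\to0$ by (12), and $q(\Pi_hf_*)\to0$ by Lemma 4(i). Both forms are uniformly bounded. Hence we can choose $\delta<R/2$ and $h_0$ such that

$$\Lambda:=\frac{(1+K_1)E(r^{(0)})}{c_0(1-\theta)}\le\min\{R/2,\ \varepsilon\|r^{(0)}\|\}$$

whenever $h<h_0$ and $\|r^{(0)}-f_*\|<\delta$.

Now argue by induction over the half-steps. The length of each half-step is bounded using only points already known to lie in $\mathcal B$, and the lengths sum to at most $\Lambda\le R/2$. Thus all residuals remain in $\mathcal B$, and $E(r^{(k)})\le\theta^kE(r^{(0)})$. Summing the lengths from step $k$ onward proves convergence and gives $\|r^{(k)}-r^{(\infty)}\|\le\Lambda\theta^k$. □

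**Remark 2** The ball in Theorem 3 contains polynomials. For each such right-hand side, the iteration started from $x^{(0)}=0$ fails on all sufficiently fine meshes. By (7) and [3], the HSS method converges on these meshes for every initial guess.

It remains to relate $a_*$ to the wind. Integration by parts gives the classical Rellich identity

$$(w\cdot\nabla u,-\Delta u)=\int_\Omega\Big(\nabla u^T(\nabla w)\nabla u-\tfrac12\operatorname{div}w\,|\nabla u|^2\Big)-\frac12\int_{\partial\Omega}(w\cdot\mathbf n)(\partial_{\mathbf n}u)^2, \tag{15}$$

first for sine polynomials and then, by density, for all $u\in D$.

**Theorem 4** *Let $\operatorname{div}w=0$, and let $a_*(Pw)$ be the critical shift for the wind $Pw$, where $P>0$. Then*

$$a_*(Pw)\le\frac{m^2P^2}4+\big(m+\max_{\overline\Omega}\|\nabla w\|_2\big)P,\qquad\lim_{P\to\infty}\frac{a_*(Pw)}{P^2}=\frac{m^2}4 .$$

*Proof* Here $\mathcal H=-\Delta$. Put $X=\|\Delta u\|$ and $Y=\|\nabla u\|$. Sine expansion shows that $\sum_j\|\partial_j^2u\|^2\le X^2$, and hence

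$$\int_{\partial\Omega}(\partial_{\mathbf n}u)^2=\sum_j\int_\Omega\partial_j\big((2x_j-1)(\partial_ju)^2\big)\le2Y^2+2XY.$$

By (15),

$$-(\mathcal Au,\mathcal Hu)\le-X^2+mPXY+(m+\max\|\nabla w\|_2)PY^2.$$

Maximizing over $X$ gives the upper bound.

If $m=0$, any fixed $u$ in (5) gives $a_*(Pw)\ge-C(1+P)$, and the limit follows. If $m>0$, choose $\Gamma$ and $\chi$ so that $m_\chi=\int_\Gamma(w\cdot\mathbf n)\chi^2/\int_\Gamma\chi^2$ is positive and as close to $m$ as we wish. Inserting $u_\kappa$ with $\kappa=m_\chi P/2$ in (5) and using (6), we obtain

$$a_*(Pw)\ge Pm_\chi\kappa-\kappa^2+O(P)=m_\chi^2P^2/4+O(P).$$

This proves the limit. □

For strong divergence-free winds with outflow, the critical value $h^2a_*$ of $\alpha$ is thus asymptotic to $(mPh/2)^2$, the square of the outflow mesh Péclet number. Here $h\to0$ is taken before $P\to\infty$.

## 4 Examples

In this section we apply the theorems to three winds on the unit square. All statements about $a_*$ are proved analytically. The iteration counts are quoted from [15].

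**Example 1** Let $w=(P,0)$ with $P>0$, so that (A), (B) and $m>0$ hold. For $a\ge0$, put $\omega=\sqrt{\pi^2+a}$ and

$$\sigma_o(a)=\frac{\omega\tanh\frac\omega2-\pi\tanh\frac\pi2}{2a},\qquad\sigma_e(a)=\frac{\omega\coth\frac\omega2-\pi\coth\frac\pi2}{2a},$$

extended by continuity to $a=0$. We claim that

$$a>a_*\iff P^2\sigma_o(a)\sigma_e(a)<1. \tag{16}$$

The form $Q_a$ splits over the modes $\sqrt2\sin(i\pi y)$. For one such mode, expand the coefficient function as $\phi(x)=\sum_jc_j\sqrt2\sin(j\pi x)$, and put $\lambda_j=(i^2+j^2)\pi^2$. Let $\xi_o$ and $\xi_e$ be the sums of $\sqrt2j\pi c_j$ over odd and even $j$. Then $\phi'(0)=\xi_e+\xi_o$ and $\phi'(1)=\xi_e-\xi_o$. By (15), the mode contributes

$$\sum_j\lambda_j(\lambda_j+a)c_j^2+2P\xi_o\xi_e .$$

By the Cauchy–Schwarz inequality, the minimum of this expression for given $\xi_o,\xi_e$ is attained and equals $\xi_o^2/\Sigma_o+\xi_e^2/\Sigma_e+2P\xi_o\xi_e$, where

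$$\Sigma_{o}=\sum_{j\text{ odd}}\frac{2j^2\pi^2}{\lambda_j(\lambda_j+a)},\qquad\Sigma_{e}=\sum_{j\text{ even}}\frac{2j^2\pi^2}{\lambda_j(\lambda_j+a)} .$$

The contribution is therefore positive definite exactly when $P^2\Sigma_o\Sigma_e<1$. Both sums are largest for $i=1$. In that case the partial fraction expansions of $\tanh$ and $\coth$ give $\Sigma_o=\sigma_o(a)$ and $\Sigma_e=\sigma_e(a)$. Lemma 2 now proves (16).

At $a=0$ we have $\sigma_o\sigma_e=(\sinh^2\pi-\pi^2)/(16\pi^2\sinh^2\pi)$. Hence

$$a_*<0\iff P<P_*:=\frac{4\pi\sinh\pi}{\sqrt{\sinh^2\pi-\pi^2}}\approx13.06 .$$

For $P<P_*$, every choice $\alpha=O(h^2)$ is mesh independent. For $P>P_*$, the number $a_*$ is the unique positive root of $P^2\sigma_o\sigma_e=1$, and every choice $\alpha=ah^2$ with $0<a<a_*$ fails as described in Theorem 3.

**Example 2** (See [15, Example 1]) Consider

$$\text{Case I: }\ w=(x\sin(x+y),\ y\cos(xy)),\qquad\text{Case II: }\ w=(5ye^{xy},\ 5xe^{x+y}).$$

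In both cases $w_1>0$ in $\Omega$ and $m>0$. In particular, (B) holds.

*Case I has $a_*<0$.* We have $|w|\le\sqrt2$ and $|\operatorname{div}w|\le3$, so (A) holds. Using $\|\nabla u\|\le\|\Delta u\|/(\sqrt2\pi)$ and $\|u\|\le\|\Delta u\|/(2\pi^2)$, we obtain

$$\rho(\mathcal M_0)\le\|\mathcal S\mathcal H^{-1}\|\le\frac{1/\pi+3/(4\pi^2)}{1-3/(4\pi^2)}<0.43 .$$

By Lemma 2, $a_*<0$. Thus MRHSS is mesh independent exactly when $\alpha=O(h^2)$.

This agrees with Table 4 of [15], which uses $l=80$ and $160$. With $\alpha/h^2\approx0.055$, three steps are needed on both meshes. When $\alpha/h^2$ grows from about $184$ to $364$, the count grows from 32 to 53. When it grows from about $993$ to $1974$, the count grows from 134 to 244. This nearly linear growth has the form of the bound in Theorem 2(i).

*Case II has $a_*>1$.* We first verify (A). We have $\frac12\operatorname{div}w\le V:=18.5x+6.8y$. The function $V-12.65$ has modulus at most $12.65$ and has mean zero with respect to $\phi_1^2$, where $\phi_1=2\sin\pi x\sin\pi y$. For $u=t\phi_1+z$ with $z\perp\phi_1$, it follows that

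$$(\mathcal Hu,u)\ge(2\pi^2-12.65)t^2-25.3\,|t|\,\|z\|+(5\pi^2-25.3)\|z\|^2.$$

This form is positive definite, since $(2\pi^2-12.65)(5\pi^2-25.3)>170>12.65^2$.

Next take $u=\phi(x)\psi(y)$ with $\phi=x^3(1-x)$ and $\psi=y^4(1-y)$. For a product function, $u_xu_y=\frac14(u^2)_{xy}$. With $g=\operatorname{div}w$, identity (15) and integration by parts give

$$(\mathcal Au,\mathcal Hu)=\|\Delta u\|^2-\frac12\int_{\partial\Omega}(w\cdot\mathbf n)(\partial_{\mathbf n}u)^2-\int_\Omega(\partial_yw_2\,u_x^2+\partial_xw_1\,u_y^2)+\frac14\int_\Omega Zu^2, \tag{17}$$

where $Z=\partial_x\partial_y(\partial_yw_1+\partial_xw_2)+\Delta g+\operatorname{div}(gw)$. Explicitly,

$$\begin{aligned}Z={}&5(4+8xy+2x^2y^2+y^4)e^{xy}+5(4+3x)e^{x+y}+50y^4e^{2xy}\\&+25(y+3xy+2xy^2+x^2y^2)e^{xy+x+y}+50x^2e^{2x+2y}.\end{aligned}$$

We divide (17) by $\|u\|^2$, noting that $\int\phi^2=1/252$ and $\int\psi^2=1/495$. Let $\langle\cdot\rangle$ denote the mean with respect to $u^2/\|u\|^2$. Under this weight $x$ and $y$ are independent, and

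$$\langle x\rangle=\tfrac7{10},\quad\langle x^2\rangle=\tfrac{28}{55},\quad\langle y\rangle=\tfrac34,\quad\langle y^2\rangle=\tfrac{15}{26},\quad\langle y^4\rangle=\tfrac{33}{91}.$$

The terms of (17) are bounded as follows.

- Exact integration gives $\|\Delta u\|^2/\|u\|^2=1209.6+20592/7+9504/7<5510$.
- Replacing each exponential in $Z$ by its value at $(1,1)$ gives $\langle Z\rangle/4<899$.
- Only the top and right edges contribute to the boundary integral. By Jensen's inequality, $\langle xe^x\rangle\ge0.7e^{8/11}$ and $\langle ye^y\rangle\ge0.75e^{10/13}$. The two contributions are therefore $1237.5\,e\langle xe^x\rangle>4872$ and $630\langle ye^y\rangle>1019$.
- We have $\int x\phi'^2=1/14$, $\int x^2\phi'^2=4/63$ and $\int y^2\psi'^2=5/99$. By Jensen's inequality, the term with $u_x^2$ is at least $90e^{8/9+3/4}>463$. Since $e^{xy}\ge1$, the term with $u_y^2$ is at least $125$.

Altogether, $(\mathcal Au,\mathcal Hu)<-70\|u\|^2$. Since $g\ge0$, we also have $(\mathcal Hu,u)\le\|\nabla u\|^2<54\|u\|^2$. Hence $a_*>1$.

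Thus, for Case II and $\alpha=ah^2$ with $0<a\le1$, MRHSS converges to a wrong vector for an open set of right-hand sides on all sufficiently fine meshes. The shifts found to be best in Table 1 of [15] have $\alpha/h^2$ between 57 and 77 in Case II, and below 3 in Case I. They scale like $h^2$, as Theorem 2 suggests, and only in Case I can the constant be taken arbitrarily small without losing mesh independence.

## 5 Conclusions

For central difference convection-diffusion problems satisfying (A) and (B), the mesh independence of the MRHSS iteration method is characterized by (8). It is produced by the Hermitian half-step with a shift of order $h^2$, and the choice of the second shift does not affect it. Arbitrarily small shifts retain it exactly when $a_*<0$. In the presence of outflow, a shift $ah^2$ with $0<a<a_*$ destroys convergence for a ball of data that is independent of the mesh.

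Our results are asymptotic in $h$, and we have not estimated the mesh size $h_0$ or the radius $\delta$ in Theorem 3. Upwind discretizations, inexact inner solves, the weighted method of [14] and the two-dimensional searches of [4] are not covered. Whether they have critical shifts of their own remains open.
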